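# Sparse-group boosting: A sharp bound on the effect of arbitrarily small learning rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse-group boosting, ridge base-learners for groups compete with base-learners for single variables. The known bounds on who wins one iteration do not involve the learning rate. For squared error loss and vanishing learning rate, we determine how accurately the fitted model can be described without it. Up to a vanishing error, every run stays within $\delta$ times its own length of one fixed curve. Here $\delta$ is the largest sine of the angle between the update of a selectable group and the gradient of its selection criterion. For every mixing parameter $\alpha<1$ and every positive definite within-group Gram matrix, we show that no smaller constant is possible. For $\alpha\le 1/2$, the worst case over all designs is exactly $(1-\sqrt\alpha)/(3+\sqrt\alpha)$, which is $1/3$ for group boosting.

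The effect on variable selection is stronger. Suppose that the groups are not scaled orthonormal and can beat their own variables. For every $K$, we construct an open set of datasets, with strongly correlated groups, on which each of $K$ candidate groups is the only candidate in the early stopped model for some arbitrarily small learning rates. Selecting by the penalized residual sum of squares restores a limit of the fit.

## 1 Introduction

Model-based boosting is often used to find out which covariates, or which groups of covariates, explain an outcome. The analyst tunes the stopping iteration, whereas the learning rate is usually regarded as unimportant once it is small (Bühlmann and Hothorn 2007). For the simplest base-learners this view is well supported. Small-step component-wise boosting is closely tied to infinitesimal forward stagewise regression and the lasso (Efron et al. 2004; Hastie et al. 2007), and it is a subgradient method for a convex function (Freund, Grigas and Mazumder 2017). Dombry and Esstafa (2020) prove that boosting one linear base-learner, or a randomly drawn one, has a limit as the learning rate vanishes. They point out that choosing the best of several base-learners lies outside their assumptions. Schulte and Rügamer (2025) study the paths of boosted additive models, and Tiomoko (2026) finds that for a deterministic linear base-learner the learning rate mainly sets the number of iterations.

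For grouped covariates, one fits a ridge base-learner to each group and selects by the residual sum of squares (Kneib, Hothorn and Tutz 2009; Hofner et al. 2011). Obster and Heumann (2022) add a base-learner for each variable and obtain sparse-group boosting, a counterpart of the sparse group lasso (Simon et al. 2013). Their Theorem 2 gives conditions on singular values and penalties under which a group, or one of its variables, is preferred in an iteration. These conditions hold for every learning rate. They also interpret the fitted model through the share of the loss reduction due to each base-learner (see also Obster and Heumann 2024). This raises the question whether the selected groups, their importance and the fit can also be described without the learning rate, at least when it is very small.

We show that in general they cannot, and we find the exact worst-case error of such a description of the fit. Section 2 gives the upper bound, by a perturbation of the usual monotonicity argument for subgradient flows. Section 3 contains the main results: a construction in which the selected group changes infinitely often as the learning rate decreases, and the matching lower bound. Section 4 treats variable importance. The remaining proofs are in the Appendix.

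The construction uses a mechanism known from other fields. Drivas and Mailybaev (2018) study solutions that enter a singularity and spiral out of it, with a phase set by the regularization scale. Expanding switching cycles occur in queueing networks (Kumar and Seidman 1990), and the sensitivity of sliding along intersecting discontinuities is studied by Jeffrey, Kafanas and Simpson (2016). Our contribution is to produce this mechanism robustly with linear base-learners and exact least squares selection, and to determine its sharp size.

### 1.1 Notation and general setup

The outcome is $y\in\mathbb R^n$. The design matrix $X$ has non-zero columns, divided into $G$ non-overlapping groups $X^{(g)}$. Norms are Euclidean or spectral. A base-learner $l$ is a group or a single column, with sub-matrix $X_l$ and ridge hat matrix $H_l=X_l(X_l^TX_l+\lambda_lI)^{-1}X_l^T$. The cases $\lambda_l\in\{0,\infty\}$ are understood as limits. Put $A_l=2H_l-H_l^2$. The *gain* of $l$ at a residual $r$ is the reduction of the residual sum of squares (RSS),

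$$q_l(r)=\|r\|^2-\|r-H_lr\|^2=r^TA_lr .$$

### 1.2 Sparse-group boosting

Fix a mixing parameter $\alpha\in[0,1)$. The penalties are chosen so that $\operatorname{tr}A_l=\alpha$ for individual base-learners and $\operatorname{tr}A_l=1-\alpha$ for groups. The case $\alpha=0$ is group boosting. With learning rate $\nu\in(0,1)$, the algorithm is as follows.

1. Start with $r_0=y$ and all coefficients equal to zero.
2. Given $r_m$, select a base-learner $l_m$ with maximal gain. Ties are broken in a fixed order in which individual base-learners come first.
3. Add $\nu$ times its ridge estimate to the coefficients, so that $r_{m+1}=r_m-\nu H_{l_m}r_m$.

The fit after $m$ iterations is $y-r_m$. We call $m\nu$ the *time*.

## 2 Ridge base-learners and preliminary results

Let $\Sigma$ be a positive definite $p\times p$ matrix, $p\ge2$. We call $X$ a *$\Sigma$-design* if $X^{(g)T}X^{(g)}=\Sigma$ for every group. Then $X^{(g)}=U_g\Sigma^{1/2}$ with $U_g^TU_g=I$, all groups have the same penalty $\lambda$, and

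$$H_g=U_gHU_g^T,\qquad A_g=U_gAU_g^T,\qquad H=\Sigma(\Sigma+\lambda I)^{-1},\qquad A=2H-H^2 .$$

Let $1>h_1\ge\dots\ge h_p>0$ be the eigenvalues of $H$, and let $c_1,\dots,c_p$ be the normalized columns of $\Sigma^{1/2}$. Group $g$ beats all its own variables exactly when $U_g^Tr$ lies in the open cone

$$\mathcal Z=\{z\in\mathbb R^p:\ z^TAz>\alpha\max_j(c_j^Tz)^2\}.$$

A group moves the residual along $H_gr$, but the gradient of its gain points along $A_gr$. We measure this discrepancy by

$$\delta(\Sigma,\alpha)=\sup_{z\in\mathcal Z}\sin\angle(Hz,Az),$$

with value $0$ if $\mathcal Z$ is empty. The two vectors are parallel only for eigenvectors of $\Sigma$. Since $\mathcal Z$ is open, $\delta(\Sigma,\alpha)>0$ holds exactly when $\mathcal Z\neq\emptyset$ and $\Sigma$ is not a multiple of $I$.

**Lemma 1 (Angle between update and selection).** *In every design, $\sin\angle(H_lr,A_lr)\le\delta_\alpha$ whenever $H_lr\ne0$, where*

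$$\delta_\alpha=\frac{1-\sqrt\alpha}{3+\sqrt\alpha}.$$

*For individual base-learners the angle is zero. If $\alpha\le1/2$ and $\Sigma_\varrho$ is the $2\times2$ correlation matrix with correlation $\varrho$, then $\delta(\Sigma_\varrho,\alpha)\to\delta_\alpha$ as $\varrho\uparrow1$.*

To compare different runs we need a common clock. Give iteration $m$ the duration $\nu\kappa_m$, where

$$\kappa_m=\frac{(H_{l_m}r_m)^TA_{l_m}r_m}{\|A_{l_m}r_m\|^2}\in[\tfrac12,1],$$

and $\kappa_m=1$ if the update is zero. We call the accumulated duration $\tau$ the *effective time*. Let $r^\nu(\tau)$ be the linear interpolation of the residuals in effective time, and let $\ell^\nu(\tau)$ be the length of this curve up to $\tau$.

The function $\Phi(r)=\frac12\max_l q_l(r)$ is finite and convex. Hence there is a unique locally absolutely continuous curve $\rho$ with $\rho(0)=y$ and $\rho'\in-\partial\Phi(\rho)$ almost everywhere (Brézis 1973, Theorem 3.1). This curve does not depend on $\nu$.

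**Theorem 1 (Upper bound on the effect of the learning rate).** *For every design, every $y$, every $\nu\in(0,1)$ and every $\tau\ge0$,*

$$\|r^\nu(\tau)-\rho(\tau)\|\le\delta\,\ell^\nu(\tau)+2\|y\|\sqrt{\nu\tau} \tag{1}$$

*holds with $\delta=\delta_\alpha$. For $\Sigma$-designs it holds with $\delta=\delta(\Sigma,\alpha)$.*

The second term in (1) vanishes with $\nu$, but the first does not. We now show that the first term cannot be reduced, even if $\rho$ is replaced by any other function of the data.

## 3 Sparse-group boosting with small learning rates

### 3.1 Between-group selection

If $H_lr$ and $A_lr$ are parallel, the mutual effects of the base-learners form a Gram matrix, up to positive column factors. A non-zero angle, however small, removes every restriction on their relative effects.

**Lemma 2 (Arbitrary competition between groups).** *Let $\delta(\Sigma,\alpha)>0$, let $V$ be any real $G\times G$ matrix with zero diagonal, and let $n\ge Gp$. There are a $\Sigma$-design $X_0$ of full column rank, an outcome $y_0$ and $\eta>0$ with the following properties. At $y_0$, all groups have the same gain and beat all individual base-learners. A step from $y_0$ with group $l$ changes $q_g-q_l$ by $2\eta\nu V_{gl}$, up to a term of order $\nu^2$.*

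The tie in Lemma 2 is exceptional, and sensitivity at a tie would say little about actual data. The next theorem holds on an open set of datasets, on which the algorithm creates the tie by itself. It uses four helper groups and $K$ candidate groups $W_1,\dots,W_K$.

**Theorem 2 (The learning rate decides which group is selected).** *Let $\delta(\Sigma,\alpha)>0$, $K\ge2$ and $n\ge(K+4)p$. There is $T>0$ such that for every $\zeta>0$ there are $\gamma>0$ and a non-empty open set $\mathcal O\subset\mathbb R^{n\times(K+4)p}\times\mathbb R^n$ with the following properties.*

1. *All designs in $\mathcal O$ have full column rank. For some $(X,y)\in\mathcal O$, $X$ is a $\Sigma$-design and $y$ lies in its column space.*
2. *For every $(X,y)\in\mathcal O$ there is $\Lambda>1$ such that, for all sufficiently large integers $j$, all $k\le K$ and all*
$$\nu\in\big[(k-\tfrac14)\gamma\Lambda^{-j},\ (k+\tfrac14)\gamma\Lambda^{-j}\big], \tag{2}$$
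*group $W_k$ is selected in at least a fraction $1-\zeta$ of the first $\lceil T/\nu\rceil$ iterations. During these iterations the coefficients of all other candidates remain exactly zero.*

*If $\mathcal Z$ contains an eigenvector of $\Sigma$, one can take $T=1$.*

The windows (2) repeat periodically in $\log\nu$. On one fixed dataset, every candidate is therefore selected, and excluded, for arbitrarily small learning rates. No criterion based on $X$, $y$ and $\alpha$ alone can say which candidate is in the model at time $T$ for all small $\nu$.

Since $\mathcal O$ is open, the effect survives small perturbations of the data. In particular, there are a $\Sigma$-design $X$ and a vector $\beta$ such that it occurs for $y\sim\mathcal N(X\beta,\sigma^2I)$ with probability tending to one as $\sigma\to0$.

The proof follows the run through four steps.

1. Greedy selection brings the gains of the helper groups within a multiple of $\nu$ of each other.
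2. Three helpers take turns in blocks of iterations whose lengths grow by the factor $\Lambda$ per cycle.
3. When $\nu\Lambda^j$ reaches the order of $\gamma$, the length of the current block determines which candidate takes the lead.
4. This candidate keeps the lead until time $T$.

### 3.2 Sharpness of the upper bound

For $X^Ty\ne0$ and $\tau>0$, define

$$\Delta(X,y,\tau)=\inf_{x\in\mathbb R^n}\ \limsup_{\nu\to0}\ \frac{\|r^\nu(\tau)-x\|}{\ell^\nu(\tau)} .$$

This is the smallest error, relative to the length of the boosting path, with which the fit can be predicted from the data if the learning rate is only known to be very small.

**Theorem 3 (Exact worst-case effect of the learning rate).** *For every $\alpha\in[0,1)$ and every positive definite $\Sigma$ of order $p\ge2$,*

$$\sup\Delta(X,y,\tau)=\delta(\Sigma,\alpha),$$

*where the supremum is over $\Sigma$-designs with any numbers of observations and groups, and over $y$ and $\tau$. Every smaller positive value is exceeded, for a suitable $\tau$, on a non-empty open set of pairs $(X,y)$ with $X$ of full column rank. For $\alpha\le1/2$, the supremum over all designs equals $(1-\sqrt\alpha)/(3+\sqrt\alpha)$.*

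The lower bound is not caused by our choice of clock. The runs compared in the proof also have almost the same value of $m\nu$ and almost the same RSS.

**Corollary 1.** *The limit of $r^\nu(\tau)$ as $\nu\to0$ exists for all $\Sigma$-designs, all $y$ and all $\tau$ if and only if $\Sigma$ is a multiple of $I$ or a group can never beat its own variables.*

Indeed, these are the cases with $\delta(\Sigma,\alpha)=0$, where (1) gives convergence. In all other cases the proof of Theorem 3 exhibits distinct accumulation points.

### 3.3 Extensions

The ridge estimate minimizes the penalized RSS, whose minimum is $\|r\|^2-r^TH_lr$. Using this criterion for the selection as well makes the two directions agree.

**Corollary 2.** *Suppose that step 2 of the algorithm maximizes $r_m^TH_lr_m$. Let $\tilde\rho$ be the subgradient flow of $\frac12\max_lr^TH_lr$ started at $y$. Then, for every design, $\|r_m-\tilde\rho(m\nu)\|\le2\|y\|\nu\sqrt m$. In particular, the fit at any fixed time converges as $\nu\to0$.*

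This is the proof of Theorem 1 with $H_l$ in place of $A_l$, so that $\kappa_m=1$ and $\delta=0$. Under white noise the new criterion has expectation proportional to $\operatorname{tr}H_l$. The argument of Hofner et al. (2011) then suggests calibrating $\operatorname{tr}H_l$ instead of $\operatorname{tr}A_l$.

## 4 Example: Groups of two correlated variables

The *relative importance* of a base-learner after $m$ iterations is its share of the total reduction $\|y\|^2-\|r_m\|^2$. It accumulates along the path, so running the algorithm longer does not undo the effect of Theorem 2.

**Corollary 3 (Variable importance).** *Let $\alpha<1/2$, $K\ge2$ and $\pi_0<1-e^{-2(1-\sqrt\alpha)}$. For $\Sigma=\Sigma_\varrho$ with $\varrho$ close to one, the set $\mathcal O$ in Theorem 2 can be chosen such that, for large $j$ and $\nu$ as in (2), group $W_k$ has relative importance above $\pi_0$ after every number of iterations $m\ge1/\nu$.*

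| $\alpha$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|
| Worst-case error $\delta_\alpha$ | 0.333 | 0.206 | 0.160 | 0.127 | 0.101 |
| Importance $1-e^{-2(1-\sqrt\alpha)}$ | 0.865 | 0.745 | 0.669 | 0.595 | 0.521 |

For each $\alpha$ in the table there is thus a dataset on which any one of $K$ groups can be given most of the importance, by changing only an arbitrarily small learning rate.

## 5 Conclusion, limitations and future work

The selection bounds for one iteration are free of the learning rate. For the fit, such a description is possible up to the relative error $\delta(\Sigma,\alpha)$, and no better in the worst case. The selected groups can change completely as soon as this constant is positive. The cause is that a base-learner is fitted with the penalty and judged without it.

These are worst-case statements about the squared error loss. The constructed groups are strongly correlated with each other, the open sets are small, and we have not quantified how small $\nu$ must be. We do not claim that the effect is frequent in applications. The constant in Theorem 3 is approached as the number of groups grows. Its value for a fixed number of groups remains open, as does the existence of a limit for weakly correlated groups.

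## Appendix A: Proofs

### A.1 Lemma 1 (Angle between update and selection)

Let $u=H_lr$, so that $A_lr=(2I-H_l)u$. If the eigenvalues of $H_l$ lie in $[0,h]$, then

$$\Big\|u-\frac{2}{4-h}(2I-H_l)u\Big\|\le\frac{h}{4-h}\|u\| .$$

So the sine is at most $h/(4-h)$. For a group, the largest eigenvalue satisfies $2h-h^2\le1-\alpha$, that is, $h\le1-\sqrt\alpha$. This gives $\delta_\alpha$. For an individual base-learner, $A_l$ is a multiple of $H_l$.

For $\Sigma_\varrho$ we have $h_1=(1+\varrho)/(1+\varrho+\lambda)$ and $h_2=(1-\varrho)/(1-\varrho+\lambda)$. As $\varrho\uparrow1$, $h_2\to0$. Otherwise $\lambda\to0$ and $h_1\to1$ along a subsequence on which $h_2$ stays away from zero, and $\operatorname{tr}A$ would exceed one. Hence $h_1\to1-\sqrt\alpha$ and $\lambda\to\lambda_*=2\sqrt\alpha/(1-\sqrt\alpha)$.

In the eigenbasis, take $u=(\sqrt{2-h_2},\sqrt{2-h_1})$ and $z=H^{-1}u$. Then

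$$\cos\angle(Hz,Az)=\frac{2\sqrt{(2-h_1)(2-h_2)}}{4-h_1-h_2},\qquad \sin\angle(Hz,Az)=\frac{h_1-h_2}{4-h_1-h_2}\to\delta_\alpha .$$

In this basis $c_{1,2}=(\sqrt{1+\varrho},\pm\sqrt{1-\varrho})/\sqrt2$. Therefore $h_2z^TAz/u_2^2\to2$ and $h_2(c_j^Tz)^2/u_2^2\to\lambda_*/2$. For $\alpha\le1/2$ we have $\alpha\lambda_*<2.5<4$, so $z\in\mathcal Z$ eventually. ∎

### A.2 Theorem 1 (Upper bound on the effect of the learning rate)

We may assume $y\ne0$. Both $\|r_m\|$ and $\|\rho\|$ are non-increasing, and $0\preceq A_l\preceq I$. So all subgradients of $\Phi$ at these points have norm at most $\|y\|$.

In iteration $m$, write $H_{l_m}r_m=\kappa_mA_{l_m}r_m+e_m$. Then $A_{l_m}r_m\in\partial\Phi(r_m)$ and $\|e_m\|\le\delta\|H_{l_m}r_m\|$. In general this bound is Lemma 1. For $\Sigma$-designs it holds because a selected group $g$ has $U_g^Tr_m\in\mathcal Z$.

Put $D=\|r^\nu-\rho\|$. During iteration $m$ we have $\|r^\nu-r_m\|\le\nu\|y\|$, and monotonicity of $\partial\Phi$ gives $(A_{l_m}r_m+\rho')^T(r_m-\rho)\ge0$. Hence, almost everywhere,

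$$DD'=-(A_{l_m}r_m+\rho')^T(r^\nu-\rho)-\kappa_m^{-1}e_m^T(r^\nu-\rho)\le2\nu\|y\|^2+\delta(\ell^\nu)'D .$$

Let $B(\tau)$ be the right-hand side of (1). Wherever $D>B$, it follows that $D'\le\|y\|\sqrt{\nu/\tau}+\delta(\ell^\nu)'=B'$. Since $D(0)=B(0)=0$, we obtain $D\le B$. ∎

### A.3 Lemma 2 (Arbitrary competition between groups)

Choose $z_0\in\mathcal Z$ that is not an eigenvector of $\Sigma$. Then $u=Hz_0$ and $v=Az_0$ are linearly independent. Let $u_*,v_*$ be the dual basis of their span, so that $u_*^Tu=v_*^Tv=1$ and $u_*^Tv=v_*^Tu=0$. Let $P$ be the orthogonal projection onto $u^\perp$. Choose a symmetric matrix $S$ with

$$0\prec S\prec I,\qquad v^TSu=0 .$$

Any combination of $u_*u_*^T$ and $P$ with small positive coefficients will do.

Let $E$ be the symmetric block matrix with blocks $E_{gl}=V_{gl}v_*u_*^T+V_{lg}u_*v_*^T$. Take $\eta>0$ with $\eta\|E\|<\lambda_{\min}(S)$. Then

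$$\Gamma=\mathbf 1\mathbf 1^T\otimes(I-S)+(I_G\otimes S-\eta E)$$

is positive definite, and its diagonal blocks equal $I$. Choose $U=(U_g)_g\in\mathbb R^{n\times Gp}$ with $U^TU=\Gamma$. Set $X_0^{(g)}=U_g\Sigma^{1/2}$ and $y_0=U\Gamma^{-1}(\mathbf 1\otimes z_0)$. Then

$$U_g^Ty_0=z_0,\qquad I-U_g^TU_l=S+\eta E_{gl}\quad(g\ne l). \tag{3}$$

The first identity gives the claim about the gains at $y_0$. To first order in $\nu$, a step with $l$ changes $q_g-q_l$ by

$$2\nu\big((A_l-A_g)y_0\big)^TH_ly_0=2\nu\,v^T(S+\eta E_{gl})u=2\eta\nu V_{gl}.\qquad∎$$

For later use, $\Gamma\succeq\mathbf 1\mathbf 1^T\otimes(I-S)$ implies

$$\|y_0\|^2=\max_x\{2x^T(\mathbf 1\otimes z_0)-x^T\Gamma x\}\le z_0^T(I-S)^{-1}z_0 . \tag{4}$$

We write $z(t)=e^{-tH}z_0$ and $d(t)=z_0-z(t)$. Boosting only group $g$ from $y_0$ gives, as $\nu\to0$, the residual $e^{-tH_g}y_0=y_0-U_gd(t)$ at time $t$.

### A.4 Theorem 2 (The learning rate decides which group is selected)

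**The design.** Label the helper groups $0,1,2,3$. Let $N=2(K+1)^2$, and let $R$ be sufficiently large in terms of $K$ alone. Apply A.3, with any permitted $z_0,S,\eta$, to the following matrix. All diagonal entries are zero.

| $V_{gl}$ | $l=0$ | $l=1$ | $l=2$ | $l=3$ | $l$ a candidate, $l\neq g$ |
|---|---|---|---|---|---|
| $g=0$ | $0$ | $12$ | $4$ | $-R^3$ | $-1$ |
| $g=1$ | $17$ | $0$ | $-1$ | $R$ | $-1$ |
| $g=2$ | $13$ | $3$ | $0$ | $-R^2$ | $-1$ |
| $g=3$ | $N+18$ | $-N$ | $1$ | $0$ | $-1$ |
| $g=W_w$ | $0$ | $2w$ | $1$ | $0$ | $-1$ |

Call $T$ *admissible* if, in the design $X_0$, each candidate $W_k$ strictly beats all other base-learners at $y_0-U_{W_k}d(t)$ for all $t\in(0,T]$. By Lemma 2 and the last column of the table, every small $T$ is admissible. Fix an admissible $T$.

For a design $X$ near $X_0$, define the scores $s_g=q_g/(2\eta)$ and the rates

$$V_{gl}(r)=\eta^{-1}\big((A_l-A_g)r\big)^TH_lr.$$

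The hat matrices depend continuously on $X$. So there are a neighbourhood of $X_0$ and a closed ball $\mathcal B$ around $y_0$ on which $X$ has full rank, every group beats every individual base-learner, and $|V_{gl}(r)-V_{gl}|\le1/(2R)$. For small $\nu$, a step with group $l$ from a point of $\mathcal B$ then satisfies

$$\big|\text{change of }(s_g-s_l)-\nu V_{gl}\big|\le\nu/R . \tag{5}$$

**The open set.** For small $\theta>0$, let $\mathcal O_\theta$ consist of the pairs with $\|X-X_0\|+\|y-y_0\|<\sqrt\theta$ and

$$\theta^{5-i}<s_0(y)-s_i(y)<2\theta^{5-i}\qquad(i=1,2,3),$$

$$\big|s_0(y)-s_{W_w}(y)-\theta\big(w^2+(K+1)^2\big)\big|<\theta^2\qquad(w\le K).$$

This set is open. For $X=X_0$ and $y=U\Gamma^{-1}(\mu_gz_0)_g$ we have $s_g(y)=\mu_g^2s_0(y_0)$. Suitable numbers $\mu_g$, at a distance of order at most $\theta$ from one, give a point of $\mathcal O_\theta$. This proves part 1.

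Fix $(X,y)\in\mathcal O_\theta$. We use three kinds of constants.

- Constants in $O(\cdot)$ depend only on $K$.
- The constant $C_0$ may also depend on $R$ and on the construction in A.3, but not on $\theta$, $X$, $y$ or $\nu$.
- Constants in $O_*(\cdot)$ may depend on everything except $\nu$ and the iteration.

We choose first $R$ large, then $\theta$ small, then $\nu$ small. Each step moves the residual by at most $\nu\|y\|$, so the run stays in the interior of $\mathcal B$ during any time $O(\theta)$. Steps 1 to 3 below take only such a time. In Steps 1 and 2 we run the algorithm without the candidates. This run agrees with the actual one until a candidate is selected.

**Step 1: The helpers become tied.** We show that group 3 is first selected after time $O(\theta^2)$. At that moment the four helper scores differ by $O(\nu)$, and the residual is $r^\circ+O_*(\nu)$ for a point $r^\circ$ that does not depend on $\nu$.

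For $i=0,1,2$, let stage $i$ last from the first selection of group $i$ until a higher label is selected. Assume inductively that it begins at time $O(\theta^{5-i})$, within $O_*(\nu)$ of a point $r^{(i)}$ independent of $\nu$, and with $s_0,\dots,s_i$ within $O(\nu)$ of each other. This holds for $i=0$.

*The scores $s_0,\dots,s_i$ stay within $O(\nu)$ during the stage.* Put $x(r)=(s_g-s_0)_{1\le g\le i}$. For $i=1$, a step with group 0 requires $x\le0$ and adds about $17\nu$. A step with group 1 requires $x\ge0$ and subtracts about $12\nu$. So $x=O(\nu)$.

For $i=2$, steps with groups $0,1,2$ change $x/\nu$ by

$$(17,13),\qquad(-12,-9),\qquad(-5,-4), \tag{6}$$

up to $O(1/R)$. Let $b_0=(-3,-1)$, $b_1=(2,1)$ and $b_2=(1,0)$. Define $\xi\in\mathbb R^2$ by $(b_g-b_0)^T\xi=s_g-s_0$ for $g=1,2$. Then (6) says that a step with $l$ changes $\xi$ by $-\nu(b_l+O(1/R))$. The selected $l$ maximizes $b_l^T\xi$. The origin is interior to the triangle $b_0b_1b_2$, so this maximum is at least $c\|\xi\|$ for an absolute $c>0$. For large $R$, the change of $\|\xi\|^2$ is therefore at most $-c\nu\|\xi\|+O(\nu^2)$. Hence $\xi$ and $x$ remain $O(\nu)$.

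*The run follows a fixed curve up to $O_*(\nu)$.* Put $f_l(r)=-H_lr$, and let $J(r)$ be the Jacobian of $x$. By the values just computed, the vectors $Jf_0,\dots,Jf_i$ are affinely independent on $\mathcal B$. So there are unique smooth weights $w_l(r)$ with sum one such that $f=\sum_lw_lf_l$ satisfies $Jf=0$. This is the sliding field of Filippov (1988). Up to $O(1/R)$, the weights in the three stages are $1$, $(12/29,17/29)$ and $(1/3,1/3,1/3)$.

Define a linear map $Q(r)$, smooth in $r$, by $QJ(f_l-f_0)=f_l-f_0$ for $l\le i$, with $Q=0$ if $i=0$. Then $QJf_l=f_l-f$. Since $x(r_m)=O(\nu)$, the corrected points $\tilde r_m=r_m-Q(r_m)x(r_m)$ satisfy

$$\tilde r_{m+1}-\tilde r_m=\nu f_{l_m}(r_m)-\nu (QJf_{l_m})(r_m)+O_*(\nu^2)=\nu f(\tilde r_m)+O_*(\nu^2).$$

By Gronwall's inequality, as long as the stage lasts and for a time of at most $\theta$, the run stays within $O_*(\nu)$ of the integral curve of $f$ from $r^{(i)}$.

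Along this curve, $s_{i+1}-s_0$ has derivative $\sum_lw_l(r)(V_{i+1,l}(r)-V_{0l}(r))$. Up to $O(1/R)$, this equals $17$, $3/29$ and $1$ in the three stages. The initial value of $s_{i+1}-s_0$ is negative and of order $\theta^{4-i}$. So it crosses zero at a time $t^*=O(\theta^{4-i})$ that does not depend on $\nu$. Higher labels lag too far behind to catch up in this time.

The stage therefore ends after time $t^*+O_*(\nu)$ with the selection of group $i+1$. That group was not ahead one step earlier, so its score is within $O(\nu)$ of $s_0,\dots,s_i$. This completes the induction.

**Step 2: Growing cycles.** By (5), after the first step with group 3,

$$s_1-s_3=\nu(R+O(1)),\qquad s_1-s_2=\nu(R^2+O(R)),\qquad s_1-s_0=\nu(R^3+O(R)).$$

We let cycle 0 begin here. Suppose that at the beginning of cycle $i$ group 1 is selected and

$$a_i:=s_1-s_2\ge R^2\nu/2,\qquad 0\le s_1-s_3\le2R\nu,\qquad s_1-s_0\ge Ra_i/2 . \tag{7}$$

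By (5), the cycle consists of three blocks.

- Group 1 is selected until group 2 catches up. Meanwhile group 3 falls behind.
- Group 2 is selected until group 3 catches up. Meanwhile group 1 falls behind.
- Group 3 is selected until group 1 catches up. Meanwhile groups 2 and 0 fall behind.

Group 0 cannot interrupt the first two blocks, because they take time $O(a_i)$ and change $s_1-s_0$ by $O(a_i)$.

Write $V^\circ=V(r^\circ)$. Let $\omega_i\le2/R$ be the largest deviation of the change of $(s_g-s_l)/\nu$ from $V^\circ_{gl}$, over all $g$ and all steps of the cycle, where $l$ is the selected group. Put $\epsilon_i=\omega_i+R\nu/a_i=O(1/R)$. At the end of each block the new leader overshoots by at most $2R\nu$. Hence the durations $t_1,t_2,t_3$ of the blocks and the next gap satisfy

$$t_1\simeq\frac{a_i}{V^\circ_{21}},\qquad t_2\simeq\frac{|V^\circ_{31}|t_1}{V^\circ_{32}},\qquad t_3\simeq\frac{|V^\circ_{12}|t_2}{V^\circ_{13}},\qquad a_{i+1}\simeq|V^\circ_{23}|t_3 ,$$

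where $\simeq$ means equality up to a factor $1+O(\epsilon_i)$. Thus

$$a_{i+1}=\Lambda a_i(1+O(\epsilon_i)),\qquad \Lambda=\frac{|V^\circ_{31}V^\circ_{12}V^\circ_{23}|}{V^\circ_{21}V^\circ_{32}V^\circ_{13}}=\frac{NR}{3}\big(1+O(1/R)\big). \tag{8}$$

In particular $a_{i+1}\ge Ra_i$. At the end of the cycle, $s_1-s_0\ge(R^3-1)t_3\ge Ra_{i+1}/2$. So (7) holds again.

It remains to show that the errors in (8) do not accumulate. Cycles $0,\dots,i$ together take time $O(a_i)$. By Step 1 and the Lipschitz continuity of $V(\cdot)$,

$$\omega_i\le C_0a_i+O_*(\nu).$$

Set $\gamma=3\theta/R^2$ and let $\nu$ satisfy (2), so that $R^2\nu\Lambda^j=O(\theta)$. Let $i\le j$, and suppose that $a_{i'}\le2R^2\nu\Lambda^{i'}$ for all $i'<i$. Then the elapsed time is $O(\theta)$, and

$$\sum_{i'<i}\epsilon_{i'}\le O(1/R)+C_0\,O(\theta)+O_*(j\nu)=O(1/R)$$

for small $\theta$ and large $j$. Multiplying the relations (8), we obtain by induction

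$$a_i=R^2\nu\Lambda^i\big(1+O(1/R)\big)\qquad(i\le j). \tag{9}$$

**Step 3: One candidate takes the lead.** Step 1 changes $s_1-s_{W_w}$ by $O(\theta^2)$, and the first step with group 3 changes it by $O(R\nu)$. Cycle $i$ changes it by $O(a_i)$, because the third block has rate $O(R)$ and duration $O(a_i/R)$. By (9), at all times before cycle $j$,

$$s_1-s_{W_w}=\theta\big(w^2+(K+1)^2+O(1/R)\big)>0 .$$

So no candidate has been selected.

By (2) and (9), the first block of cycle $j$ has duration $\theta\chi$ with $|\chi-k|\le1/4+O(1/R)\le1/3$. During this block, $s_1-s_{W_w}$ decreases to $\theta(L_w+O(1/R))$, where

$$L_w=w^2+(K+1)^2-2w\chi=(w-\chi)^2+(K+1)^2-\chi^2>1 .$$

Again no candidate is selected. Moreover, $L_k<(K+1)^2$ and $L_w\ge L_k+1/3$ for $w\ne k$.

In the second block, every candidate gains on group 2 at rate $1+O(1/R)$. Without the candidates this block would last $\theta(N\chi+O(1/R))$, and $N\chi\ge\frac43(K+1)^2$. Hence $W_k$ is selected during this block, before any other candidate, at a time $O(\theta)$.

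**Step 4: It keeps the lead.** Consider the sequence obtained by using only $W_k$ from this iteration on. Up to time $T$, it is uniformly as close as we wish to $y_0-U_{W_k}d(t)$ if $\theta$ and $\nu$ are small. Choose $t_0\in(0,T]$, independent of $\theta$, such that this curve lies in the interior of $\mathcal B$ on $[0,t_0]$.

Until time $t_0$, (5) and the last column of the table show that every other group falls further behind in each step. On $[t_0,T]$, admissibility and compactness give $W_k$ a positive margin over all other base-learners. So the sequence is the actual run.

Only helpers are selected before $W_k$, and they take time $O(\theta)$. For small $\theta$ this is less than a fraction $\zeta$ of $T$. This proves part 2 with $\mathcal O=\mathcal O_\theta$.

**The case $T=1$.** Let $\mathcal Z$ contain an eigenvector of $\Sigma$. Choose a non-eigenvector $z_0$ so close to it that $z(t)\in\mathcal Z$ for all $t\in[0,1]$.

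In the eigenbasis of $H$ we have $u_i=v_i/(2-h_i)$, and $u_*$ is a positive multiple of $u-(u^Tv/\|v\|^2)v$. So, for any function $\psi$, the number $u_*^T\psi(H)v$ is a positive multiple of the covariance of $1/(2-h_i)$ and $\psi(h_i)$ under weights proportional to $v_i^2$. These weights charge at least two distinct eigenvalues. The covariance is therefore positive if $\psi$ is strictly increasing, and negative if $\psi$ is strictly decreasing.

Now $Az(t)=e^{-tH}v$ and $d(t)=\psi_t(H)v$, where $\psi_t(h)=(1-e^{-th})/(h(2-h))$. From $1/(e^x-1)\ge1/x-1/2$ we get, for $0<t\le1$ and $0<h<1$,

$$(\log\psi_t)'(h)=\frac{t}{e^{th}-1}-\frac1h+\frac1{2-h}\ge-\frac t2+\frac1{2-h}>0 .$$

Thus $F_1(t)=-u_*^TAz(t)$ and $F_2(t)=u_*^Td(t)$ are positive on $(0,1]$. They vanish at zero, with derivatives $u_*^THv>0$ and $1$. Hence $F_1F_2\ge c't^2$ on $[0,1]$ for some $c'>0$.

Take $S=\varepsilon(u_*u_*^T+\sigma_1P)$ and $\eta=\varepsilon\eta_1$. For a candidate $l$ and a group $g\ne l$, put $M=u_*u_*^T+\sigma_1P+\eta_1E_{gl}$. Both $Pd(t)$ and $v_*^Td(t)$ are bounded by multiples of $t^2$, and $V_{gl}=-1$. So, with a constant $C_1$ independent of $\sigma_1,\eta_1,\varepsilon$,

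$$(Az(t))^TMd(t)\le-c't^2-\eta_1t+C_1(\sigma_1+\eta_1)t^2 .$$

Choose $\sigma_1$ and then $\eta_1$ so small that this is at most $-c't^2/2$ and that $\eta\|E\|<\lambda_{\min}(S)$. By (3), $U_g^T(y_0-U_ld(t))=z(t)+\varepsilon Md(t)$. At this residual,

$$q_g-q_l\le-\varepsilon c't^2+\varepsilon^2\|Md(t)\|^2<0\qquad(0<t\le1)$$

for all small $\varepsilon$. For small $\varepsilon$, the individual base-learners also lose to $l$, since $z(t)\in\mathcal Z$ on $[0,1]$. So $T=1$ is admissible. ∎

### A.5 Theorem 3 (Exact worst-case effect of the learning rate)

If $X^Ty\ne0$, the maximal gain is bounded away from zero near $y$. Hence $\liminf_{\nu\to0}\ell^\nu(\tau)>0$, and the upper bounds follow from Theorem 1 with $x=\rho(\tau)$.

For the lower bound we may assume $\delta(\Sigma,\alpha)>0$. Choose $z_0\in\mathcal Z$ such that $\varphi=\angle(u,v)$ has sine close to $\delta(\Sigma,\alpha)$. For $c\in(0,1)$, apply A.4 with

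$$S=c\,\frac{u_*u_*^T}{\|u_*\|^2}+\frac{1-c}{2}P .$$

The vector $u_*/\|u_*\|$ is a unit normal to $v$ in the span of $u$ and $v$. So $u^TSu=c\|u\|^2\sin^2\varphi$, while $u^TE_{gl}u=0$. Put $x_k=y_0-U_{W_k}d(t)$. By (3), for $k\ne w$ and $t\to0$,

$$\|x_k-x_w\|^2=2d(t)^T(S+\eta E_{W_kW_w})d(t)=2ct^2\|u\|^2\sin^2\varphi\,(1+o(1)).$$

For every $x\in\mathbb R^n$,

$$\max_k\|x_k-x\|^2\ge\frac1K\sum_k\|x_k-x\|^2\ge\frac1{K^2}\sum_{k<w}\|x_k-x_w\|^2=\Big(1-\frac1K\Big)ct^2\|u\|^2\sin^2\varphi\,(1+o(1)). \tag{10}$$

The $K$ curves leading to $x_1,\dots,x_K$ have the same length and the same effective time,

$$L=\int_0^t\|Hz(s)\|\,ds=t\|u\|(1+o(1)),\qquad \tau=\int_0^t\frac{(Hz(s))^TAz(s)}{\|Az(s)\|^2}\,ds .$$

Fix a small $t<T$, and then take $\theta$ small. The initial part of the run lasts only $O(\theta)$. So by Step 4, for every $(X,y)\in\mathcal O_\theta$, large $j$ and $\nu$ as in (2), the pair $(r^\nu(\tau),\ell^\nu(\tau))$ is as close as we wish to $(x_k,L)$.

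Each $k$ occurs for arbitrarily small $\nu$. By (10), any given number below $\sqrt{c(1-1/K)}\sin\varphi$ is therefore exceeded by $\Delta(X,y,\tau)$ on all of $\mathcal O_\theta$, for suitable $t$ and $\theta$. Letting $c\to1$ and $K\to\infty$ proves the claim for $\Sigma$-designs. The last statement follows from Lemma 1. ∎

### A.6 Corollary 3 (Variable importance)

At the leading unit eigenvector of $\Sigma_\varrho$, the gain of the group tends to $1-\alpha$ as $\varrho\uparrow1$. The individual gains are at most $\alpha<1-\alpha$. So this eigenvector lies in $\mathcal Z$ for $\varrho$ near one, and we can use the construction with $T=1$.

By Step 4, up to an error that vanishes with $\theta$ and $\nu$, the steps with $W_k$ before time 1 reduce the RSS by

$$\|y_0\|^2-\|y_0-U_{W_k}d(1)\|^2=\|z_0\|^2-\|z(1)\|^2 .$$

No later step increases the RSS, and the total reduction never exceeds $\|y\|^2$. By (4), the relative importance of $W_k$ at every $m\ge1/\nu$ is, up to such an error, at least

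$$\frac{\|z_0\|^2-\|z(1)\|^2}{z_0^T(I-S)^{-1}z_0}.$$

For $z_0$ close to the leading eigenvector and small $\varepsilon$, this ratio is arbitrarily close to $1-e^{-2h_1}$. Finally, $h_1\to1-\sqrt\alpha$ as $\varrho\uparrow1$. ∎
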